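# A Short Proof of the Decomposition Theorem for Sequential Multiple Comparisons with a Control

Claude

*Autonomous unpublished manuscript*

We consider the Bayesian problem of deciding which of several simulated systems have means above given thresholds when every sample has a positive cost. Xie and Frazier showed that the optimal value is a sum of single-system values, and that it is optimal to sample, in any order, the systems whose own value is positive. We give a short, self-contained proof. A telescoping sum replaces the costs by equivalent ones under which, for each system in each state, either sampling is free or stopping is free. A policy that pays nothing is then optimal. The proof cites no result from optimal stopping or dynamic programming, and has no step reducing many systems to one. It also identifies all optimal policies.

*Key words:* multiple comparisons with a control; sequential sampling; optimal stopping; decomposition; Bayesian statistics.

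## 1. Introduction

We consider multiple comparisons with a control (MCC) in the sequential form studied by Xie and Frazier (2013). An analyst takes samples from $k$ independent alternatives, pays for each sample, and finally declares which alternatives have means above their thresholds. The main theorem of that paper says that, with an infinite horizon and positive sampling costs, this problem separates into $k$ optimal stopping problems. We follow the manuscript version, in which the result is Theorem 1, and our comments on its proof refer to that version. The geometric-horizon case, which the authors obtain from the Gittins index theorem, is not part of this statement.

The original proof regroups the rewards of a policy by alternative. It is brief, but it rests on three further facts.

- The states of one alternative, read at the random times when it is sampled, evolve as in the single-alternative problem.
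- Observations of other alternatives cannot improve the decision to abandon this one. This needs an argument, because the number of samples from an alternative need not be a stopping time for its own observations. For example, a policy may sample alternative 1 only if the first observation of alternative 2 is large.
- In the undiscounted single-alternative problem, the first exit from the continuation set is optimal.

The first two facts are argued informally there, and the third is quoted from optimal stopping theory. Hu and Frazier (2016) use a similar regrouping in crowdsourcing. Such a reduction can be made explicit by simulating the other alternatives, as de Heide (2026) does for Gaussian testing.

A second route is to substitute the sum of the individual value functions into the joint Bellman equation, as Adelman and Mersereau (2008) do for discounted weakly coupled dynamic programs. For MCC one must first establish the single-alternative Bellman equation. One must then show that the resulting solution of the undiscounted joint equation is the value function and is attained. Peng et al. (2026) give a recent treatment of undiscounted stopping, and Mandelbaum and Vanderbei (1981) develop a general supermartingale theory for stopping a family of Markov processes.

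Both routes solve the problem for one alternative and then transfer the solution to $k$ alternatives. Our proof is simpler because it has no transfer stage. One telescoping sum and one monotone iteration settle every $k$ at once, by an argument no longer for general $k$ than for $k=1$. None of the three facts above is assumed, nor is any Bellman equation for a value function. We use only the tower property and the monotone and bounded convergence theorems.

The ingredients are classical, and our contribution is their arrangement. The telescoping sum is Dynkin's formula, and its use to change rewards without changing optimal policies is the potential-based shaping of Ng et al. (1999). The iteration is value iteration, and its limit satisfies the usual complementarity form of Bellman's equation. Certifying a stopping rule by a bound that it attains goes back at least to Snell (1952). Formulas for suboptimality as a sum of one-step losses are also well known; Vu et al. (2026) give a finite-horizon instance.

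Section 2 sets out the model. Section 3 states two propositions, the theorem, and a corollary, and Section 4 concludes. Complete proofs follow the references.

## 2. Problem Formulation

Each alternative $x\in\{1,\dots,k\}$ has an unknown sampling distribution with mean $\theta_x$, a known threshold $d_x$, and a sampling cost $c_x>0$. The priors are independent and conjugate, and the samples are independent given the unknown distributions. After $n$ samples in total, the posterior for alternative $x$ has parameter $S_{nx}\in\Lambda$. We write $\mathbf S_n=(S_{n1},\dots,S_{nk})$, with initial state $\mathbf S_0=\mathbf s=(s_1,\dots,s_k)$.

Let $\mathcal F_n$ be the information available after $n$ samples. A policy $\pi$ consists of $\mathcal F_{n-1}$-measurable sampling decisions $x_n$ and a stopping time $\tau\in\{0,1,\dots,\infty\}$. Independent randomization may be included in the filtration.

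Let $Q_x$ be the Markov kernel of one Bayesian update of alternative $x$, so that $Q_xu(s)=\mathbb E[u(S_{1x})\mid S_{0x}=s,\ x_1=x]$ for bounded measurable $u$. A sample changes only the posterior of the sampled alternative. Thus, on the event $\{\tau\ge n,\ x_n=x\}$,

$$
\mathbb E^\pi[u(S_{nx})\mid\mathcal F_{n-1}]=Q_xu(S_{n-1,x}),\qquad S_{nx'}=S_{n-1,x'}\ \text{ for }x'\ne x. \tag{1}
$$

Let $p_x(s)$ be the probability that $\theta_x\ge d_x$ under the posterior $s$. The best classification of $x$ is wrong with probability $e_x=\min\{p_x,1-p_x\}$. The tower property gives $Q_xp_x=p_x$, and hence

$$
0\le Q_xe_x\le\min\{Q_xp_x,\,1-Q_xp_x\}=e_x\le\tfrac12. \tag{2}
$$

The reward for a sample is the expected reduction in this error probability, less the cost:

$$
\mathcal R_x=e_x-Q_xe_x-c_x. \tag{3}
$$

This is the reward function of Xie and Frazier, whose $h(p_x)$ equals $1-e_x$. The value of a policy and the optimal value are

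$$
J^\pi(\mathbf s)=\mathbb E^\pi\left[\sum_{n=1}^{\tau}\mathcal R_{x_n}(S_{n-1,x_n})\right],\qquad V(\mathbf s)=\sup_\pi J^\pi(\mathbf s).
$$

Proposition 1 shows that $J^\pi(\mathbf s)$ is well defined for every policy, including those that may never stop.

Finally, $V_x$ is the optimal value of the same problem when $x$ is the only alternative, and $\mathbb C_x=\{s\in\Lambda:V_x(s)>0\}$ is its continuation set. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

## 3. The Optimal Solution

We first describe a family of equivalent ways to charge for sampling and stopping (Section 3.1). We then read the optimal policies from one member of this family (Section 3.2).

### 3.1. Equivalent Costs

A *cost pair* for alternative $x$ is a pair $(v_x,g_x)$ of bounded, nonnegative, measurable functions on $\Lambda$ such that

$$
\mathcal R_x=v_x-Q_xv_x-g_x. \tag{4}
$$

We think of $g_x$ as a charge for each sample and of $v_x$ as a charge on stopping. Whichever cost pairs are used, maximizing the reward is the same as minimizing the expected total charge.

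**Proposition 1.** *Fix a cost pair for each alternative. For every policy $\pi$, the value $J^\pi(\mathbf s)$ is well defined in $[-\infty,\infty)$, and*

$$
J^\pi(\mathbf s)=\sum_{x=1}^k v_x(s_x)-\mathbb E^\pi\left[\sum_{n=1}^{\tau}g_{x_n}(S_{n-1,x_n})+\mathbf 1_{\{\tau<\infty\}}\sum_{x=1}^k v_x(S_{\tau x})\right]. \tag{5}
$$

By (3), $(e_x,c_x)$ is a cost pair. For this choice, the expectation in (5) is the expected sampling cost plus the expected number of misclassified alternatives. Maximizing $J^\pi$ is therefore the original MCC problem. The next proposition supplies a more convenient choice, in which one of the two charges vanishes at every state.

**Proposition 2.** *Each alternative has a cost pair with $v_xg_x=0$ and $v_x\le e_x$.*

### 3.2. Decomposition and Optimal Policies

Under the cost pairs of Proposition 2, an alternative can be sampled for free whenever its stopping charge is positive. A policy that samples such alternatives until none remains pays nothing, and no policy pays less. This gives the theorem.

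**Theorem 1 (Xie and Frazier).** *For every $\mathbf s\in\Lambda^k$, we have $V(\mathbf s)=\sum_{x=1}^kV_x(s_x)$. Moreover, a policy is optimal whenever*

$$
\tau=\inf\{n\ge0:S_{nx}\notin\mathbb C_x\text{ for all }x\},\qquad x_{n+1}\in\{x:S_{nx}\in\mathbb C_x\}\ \text{ for }0\le n<\tau. \tag{6}
$$

The single-alternative Bellman equation now follows as a consequence, as does a description of all optimal policies. Neither is used to prove the theorem.

**Corollary 1.** *The function $V_x$ is the unique bounded measurable solution of $v=(\mathcal R_x+Q_xv)^+$, and $0\le V_x\le e_x$. Put $L_x=\mathcal R_x+Q_xV_x$. A policy is optimal if and only if, almost surely,*

$$
\tau<\infty,\qquad L_{x_n}(S_{n-1,x_n})\ge0\ \text{ for }1\le n\le\tau,\qquad L_x(S_{\tau x})\le0\ \text{ for all }x. \tag{7}
$$

## 4. Conclusions

The decomposition of the MCC problem follows from a change of costs made separately for each alternative. After this change, the policies of Xie and Frazier pay nothing on any sample path, which explains why their order of sampling is irrelevant. The expected charge of any other policy is exactly its optimality gap. The proof uses only (1)–(3) and $c_x>0$, so it covers every sampling model of the original theorem, with no continuity assumption and no bound on the number of samples.

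## References

Adelman, D., A. J. Mersereau. 2008. Relaxations of weakly coupled stochastic dynamic programs. *Operations Research* **56**(3) 712–727.

de Heide, R. 2026. Statistical reduction before the target is known: Two boundary results. arXiv:2609.05286.

Hu, W., P. I. Frazier. 2016. Bayes-optimal effort allocation in crowdsourcing: Bounds and index policies. arXiv:1512.09204.

Mandelbaum, A., R. J. Vanderbei. 1981. Optimal stopping and supermartingales over partially ordered sets. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **57** 253–264.

Ng, A. Y., D. Harada, S. J. Russell. 1999. Policy invariance under reward transformations: Theory and application to reward shaping. *Proceedings of the Sixteenth International Conference on Machine Learning* 278–287.

Peng, C., J. Stachurski, J. Yang. 2026. Dynamic programming without contractivity. arXiv:2606.12777.

Snell, J. L. 1952. Applications of martingale system theorems. *Transactions of the American Mathematical Society* **73** 293–312.

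Vu, L., J. B. Choi, B. Ravindran, Z. Fu. 2026. The staged Pandora's box: Reservation indices for cost-aware staged search. arXiv:2611.02722.

Xie, J., P. I. Frazier. 2013. Sequential Bayes-optimal policies for multiple comparisons with a known standard. *Operations Research* **61**(5) 1174–1189. Manuscript version: *Sequential Bayes-optimal policies for multiple comparisons with a control*.

## Mathematical Proofs

### EC.1. Proof of Proposition 1

**Proposition 1.** *For any cost pairs and any policy, $J^\pi(\mathbf s)$ is well defined in $[-\infty,\infty)$ and satisfies (5).*

*Proof.* For a family $r=(r_1,\dots,r_k)$ of bounded measurable functions, write

$$
A_N(r)=\mathbb E^\pi\left[\sum_{n=1}^{\tau\wedge N}r_{x_n}(S_{n-1,x_n})\right].
$$

Let $u$ be such a family. On the event $\{\tau\ge n\}\in\mathcal F_{n-1}$, equation (1) says that $\sum_x[u_x(S_{n-1,x})-u_x(S_{nx})]$ has conditional expectation $(u_{x_n}-Q_{x_n}u_{x_n})(S_{n-1,x_n})$ given $\mathcal F_{n-1}$. Taking expectations on this event and summing over $n\le N$ gives

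$$
A_N(u-Qu)=\sum_x u_x(s_x)-\mathbb E^\pi\left[\sum_x u_x(S_{\tau\wedge N,x})\right]. \tag{EC.1}
$$

Take $u=e$. By (2) and (3), $\mathcal R+c\ge0$ and $A_N(\mathcal R+c)\le k/2$. Monotone convergence, applied separately to $\mathcal R+c$ and to $c$, shows that $J^\pi(\mathbf s)$ exists in $[-\infty,k/2]$ and equals $\lim_NA_N(\mathcal R)$.

Now take $u=v$. By (4),

$$
A_N(\mathcal R)=\sum_x v_x(s_x)-A_N(g)-\mathbb E^\pi\left[\sum_x v_x(S_{\tau\wedge N,x})\right].
$$

If $\tau<\infty$ almost surely, letting $N\to\infty$ gives (5) by monotone and bounded convergence. Otherwise $A_N(c)\to\infty$, because $\min_xc_x>0$, and so $A_N(\mathcal R)\to-\infty$. Since $v$ is bounded, the last display then forces $A_N(g)\to\infty$, and both sides of (5) equal $-\infty$. ∎

### EC.2. Proof of Proposition 2

**Proposition 2.** *Each alternative has a cost pair with $v_xg_x=0$ and $v_x\le e_x$.*

*Proof.* Drop the subscript $x$. The map $\Gamma u=(\mathcal R+Qu)^+$ on bounded measurable functions preserves order. Also $\Gamma0\ge0$, and (3) gives $\Gamma e=(e-c)^+\le e$. Hence

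$$
0\le\Gamma0\le\Gamma^20\le\cdots\le e.
$$

The pointwise limit $v$ is measurable, and $v=(\mathcal R+Qv)^+$ by monotone convergence. Set $g=(\mathcal R+Qv)^-$. Then $vg=0$, and $v-g=\mathcal R+Qv$, which is (4). ∎

### EC.3. Proof of Theorem 1

**Theorem 1.** *We have $V(\mathbf s)=\sum_xV_x(s_x)$, and every policy satisfying (6) is optimal.*

*Proof.* Take cost pairs with $v_xg_x=0$, which exist by Proposition 2. The bracket in (5) is nonnegative, so $J^\pi(\mathbf s)\le\sum_xv_x(s_x)$ for every policy.

Consider any policy that samples only alternatives with $v_x(S_{nx})>0$ and stops as soon as there are none. Always choosing the smallest such $x$ gives one example. Every sample it takes has $g_x=0$, and if it stops then every $v_x$ is zero. The bracket in (5) therefore vanishes. Thus every such policy is optimal, and $V(\mathbf s)=\sum_xv_x(s_x)$.

Applied to the problem whose only alternative is $x$, this equality reads $V_x=v_x$. Hence $V(\mathbf s)=\sum_xV_x(s_x)$ and $\mathbb C_x=\{v_x>0\}$, and the policies just considered are exactly those satisfying (6). ∎

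### EC.4. Proof of Corollary 1

**Corollary 1.** *The function $V_x$ is the unique bounded measurable solution of $v=(\mathcal R_x+Q_xv)^+$, and $0\le V_x\le e_x$. A policy is optimal if and only if (7) holds almost surely.*

*Proof.* Any bounded measurable solution $v$ gives a cost pair $(v,(\mathcal R_x+Q_xv)^-)$ whose product is zero, so $v=V_x$ by the proof of Theorem 1. The proof of Proposition 2 constructs a solution between $0$ and $e_x$.

In particular, $(L_x^+,L_x^-)$ is a cost pair with $L_x^+=V_x$, and (5) becomes

$$
V(\mathbf s)-J^\pi(\mathbf s)=\mathbb E^\pi\left[\sum_{n=1}^{\tau}L_{x_n}^-(S_{n-1,x_n})+\mathbf 1_{\{\tau<\infty\}}\sum_{x=1}^kL_x^+(S_{\tau x})\right].
$$

A policy with $\mathbb P^\pi(\tau=\infty)>0$ has value $-\infty$, as shown in Section EC.1, and is not optimal. For every other policy, the right-hand side is zero exactly when (7) holds almost surely. ∎
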